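# Piecewise Constant Coding with Lookahead

Claude

*Autonomous unpublished manuscript*

***Abstract*—Holding the probability table of a universal code fixed over blocks of $T$ symbols raises the minimax redundancy, relative to memoryless models on $d+1$ letters, from $(d/2)\ln n$ to $(Td/2)\ln n$ in the main term. We study this penalty for deterministic encoders that may look $L$ blocks ahead and pay to signal their choice of table. For fixed $T\ge2$ and $d$, the critical lookahead has order $(\ln n)^2/(\ln\ln n)^3$. Any smaller order leaves the full factor $T$, whereas a sufficiently large constant multiple removes it. For fixed $d$ and arbitrary block lengths, polylogarithmically many blocks of lookahead give redundancy $(d/2)\ln n+O(\ln\ln n)$.**

## I. Introduction

Suppose that a sequence $x^n$ over $d+1$ letters is compressed, and that the code length is compared with $n\hat H(x^n)$, where $\hat H$ is the empirical entropy. The smallest possible worst-case excess, the *minimax redundancy*, is $(d/2)\ln n+O(1)$ nats [2]. Two classical kinds of code attain it. A backward-adaptive code, such as that of Krichevsky and Trofimov (KT) [3], recomputes its probability table after every symbol. A two-part code [4] reads the entire sequence, describes one table, and never changes it. The first pays in updates, and the second in latency.

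Motivated by the energy spent on adaptation, Ordentlich, Weinberger, and Wu [1] asked what happens when the table may change only once every $T$ symbols. For binary sequences, they proved that the main redundancy term is multiplied by $T$. Their predictor sees nothing of the block it is about to code. Compressors that use static tables usually do see it: they buffer some input and announce a table in a header [5]. An encoder can also combine the two methods, deriving a table from the past and overruling it when the buffer shows that this pays. Is the factor $T$ then the price of infrequent updates, or only of zero latency? How much latency does it take to remove it?

Forward and backward adaptation have been compared on whole sequences [6], and the overhead of off-line two-part codes is studied in [7]. The source of the factor $T$ is also understood: the redundancy of a plug-in code scales with the ratio of the true variance to the model variance [8]. Related penalties arise for delayed [9], batched [10], and rarely switching [11] predictors, which do not see the data in advance. Bits-back coding [12] recovers the overhead of a two-part description, but it does so by carrying other information in the choice of table, whereas our headers are charged in full. We know of no earlier determination of the lookahead needed between the causal case of [1] and the off-line case.

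The answer is governed by
$$L^*\triangleq\frac{(\ln n)^2}{(\ln\ln n)^3}.$$
Section II analyzes backward adaptation alone. In Section III we show that, for fixed $T\ge2$ and $d$, a lookahead of $o(L^*)$ blocks does not improve the main term $(Td/2)\ln n$ for any deterministic code. In Section IV we show that $3000L^*$ blocks reduce it to $(d/2)\ln n$. With a larger polylogarithmic lookahead, the same construction handles block lengths that grow arbitrarily with $n$.

The scale $L^*$ can be explained informally. An option to overrule the table at block $i$ can be given probability only about $1/i$, since it is paid for even when unused. Using it therefore costs about $\ln i$. For a frequent letter, excess variance within the buffer soon repays this cost. For a rare letter that arrives in isolated bursts, it does not.

Our code instead uses the option as insurance. After a burst, the default tables bet that the letter will occur fewer than $s$ times in the next $\Theta(L)$ blocks. The bet wins a very small amount, which is enough. When the encoder sees that the bet would be lost, it overrules the tables, and this pays for itself if $s$ is about $\ln n/\ln\ln n$. A frozen table cannot prevent two of these occurrences from sharing a block, which reduces the winnings by a factor $\exp(-\Theta(s^2/L))$. Only a polylogarithmic reduction is affordable, and equating $s^2/L$ with $\ln\ln n$ gives $L^*$.

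We now define the model. Let $\mathcal A=\{0,\dots,d\}$ and $n=mT$, and split $x^n$ into blocks $y_1,\dots,y_m\in\mathcal A^T$. A *table* is a distribution $p$ on $\mathcal A$, and $p(y)$ is the corresponding product probability of a block. A *piecewise constant code with lookahead $L$* precedes block $i$ by a header $u_i$ from a finite set, and consists of:

- header weights $w_i(\cdot\,|u^{i-1},y^{i-1})\ge0$, of total at most 1;
- a table $p_i$, determined by $(u^i,y^{i-1})$;
- an encoder that chooses $u_i$ as a function of $y^{\min(i+L-1,m)}$.

Its minimax redundancy, in terms of ideal code lengths, is
$$R_{T,L}(n)\triangleq\inf\max_{x^n}\Big[-\sum_{i=1}^m\ln\big(w_i(u_i|u^{i-1},y^{i-1})\,p_i(y_i)\big)-n\hat H(x^n)\Big].\tag{1}$$
For $L=0$ headers are useless, and (1) is the quantity studied in [1]. We write $\lambda=\ln n$, keep $d\ge1$ fixed, and take $n$ sufficiently large. The positive constants $c,C$ may depend on $d$, and also on $T$ when $T$ is fixed.

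## II. Piecewise constant coding without headers

This section isolates the cost of freezing the KT estimate. Let $\kappa$ be a vector of positive counts with sum $K$, let $\mu=\kappa/K$, and let primes denote the values after the letters of a block $y$ have been added. Expanding the divergence gives
$$-\ln\mu(y)=K'H(\mu')-KH(\mu)+K'D(\mu'\|\mu).\tag{2}$$

Let $N_i(a)$ count the letter $a$ in $y_i$, and put
$$\kappa_i(a)=\tfrac12+\sum_{j<i}N_j(a),\qquad K_i=\sum_a\kappa_i(a),\qquad r_i=T/K_i .$$
We call $\mu_i=\kappa_i/K_i$ the *base table*. Its expected counts in a block are $\nu_i=T\mu_i=r_i\kappa_i$. Define
$$\Pi_i=K_iH(\mu_i)+\tfrac12\sum_a\ln\kappa_i(a)-\tfrac12\ln K_i .$$
Substitution shows that $\Pi_1=O(1)$ and that, uniformly in $T$,
$$\Pi_{i+1}=iT\hat H(y^i)+\tfrac d2\ln(iT)+O(1).\tag{3}$$
By (2),
$$-\ln\mu_i(y_i)=\Pi_{i+1}-\Pi_i+\sum_a\Delta_i(a),\tag{4}$$
where, with $i$ and $a$ suppressed, the *excess* is
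$$\Delta=(\kappa+N)\ln\frac{\kappa+N}{\kappa+\nu}-(N-\nu)-\frac12\ln\Big(1+\frac N\kappa\Big)+\frac\mu2\ln(1+r).$$
As a function of $N$, the sum of the first two terms vanishes with its derivative at $N=\nu$, and has second derivative at most $1/\kappa$. Hence
$$\Delta\le\chi+\frac{N^2}{4\kappa^2},\qquad \chi\triangleq\frac{(N-\nu)^2-N+\nu\mu}{2\kappa}\le\frac{N(N-1)}{2\kappa}+\nu r.\tag{5}$$

**Proposition 1.** *For fixed $T$ and every $L\ge0$,*
$$\tfrac d2\ln n-O(1)\le R_{T,L}(n)\le\tfrac{Td}2\ln n+O(1).$$
*The lower bound is uniform in $T$.*

*Proof:* The lengths in (1) satisfy Kraft's inequality, so the unconstrained lower bound [2] applies. For the upper bound, which for $d=1$ is due to [1], use the base tables. We have
$$\sum_a\chi=\sum_a\frac{N(N-1)}{2\kappa}-\frac{(T-1)r}2\le\frac{T-1}2\Big(\sum_a\frac N\kappa-r\Big).$$
Also $\sum_ir_i=\lambda+O(1)$, and each letter satisfies $\sum_iN/\kappa\le\lambda+O(1)$ and $\sum_iN^2/\kappa^2=O(1)$. Now apply (3)–(5). □

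## III. Piecewise constant coding with short lookahead

In this section $T\ge2$ is fixed, and we prove that the factor $T$ persists up to the scale $L^*$.

**Theorem 1.** *There is a constant $C=C(T,d)$ such that, for every fixed $\varepsilon>0$ and all $L\le\varepsilon L^*$,*
$$R_{T,L}(n)\ge\big(1-C\sqrt\varepsilon-o(1)\big)\frac{Td}2\ln n .$$

We construct a random sequence whose empirical distribution is a martingale, a familiar device in regret lower bounds (cf. [13]). Its law will depend on the code. Given a distribution $\theta$ with $q=1-\theta(0)\le1/T$, we use two laws on blocks, both with expected type $\theta$:

- The *burst law* gives the constant block $a^T$ probability $\theta(a)$, for $a\in\mathcal A$.
- The *thin law* gives probability $\theta(a)$ to each block consisting of one letter $a\ne0$ and $T-1$ zeros, and probability $1-Tq$ to $0^T$.

**Lemma 1.** *Let $\theta(a)\in[\lambda^{-7}/3,3\lambda^{-7}]$ for all $a\ne0$, and let $\lambda^{-3}\le\delta\le1/(8\ln\lambda)$. Under the thin law, for every table $p$, the ratio $\rho=p(y)/\theta(y)$ satisfies*
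$$\mathbb E\rho\le1,\qquad\mathbb E\rho^{1+\delta}\le\exp(C_1\delta^2\ln^2\lambda),$$
*where $C_1=C_1(T,d)$.*

*Proof:* Put $v=1-p(0)$ and $x=p(0)/\theta(0)$. Then
$$\mathbb E\rho=(1-Tq)x^T+Tvx^{T-1}=1-(1-x)^2\sum_{j=0}^{T-2}(j+1)x^j\le1-(v-q)^2 .$$
On $0^T$ we have $\rho^\delta\le1+C\delta q$. On the other blocks $\rho\le\lambda^8$, so that $\rho^\delta\le1+16\delta\ln\lambda$, and these blocks contribute at most $2Tv$ to $\mathbb E\rho$. Therefore
$$\mathbb E\rho^{1+\delta}\le1-(v-q)^2+32T(v-q)\delta\ln\lambda+C\delta q\ln\lambda .$$
Maximize over $v-q$ and use $q\le\delta$. □

*Proof of Theorem 1:* Since $R_{T,L}$ is nonincreasing in $L$, take $L=\lfloor\varepsilon L^*\rfloor$. Fix a code whose lengths are all finite. Put $h=8T+7$ and $\gamma=4\sqrt{hC_1\varepsilon}$. We may assume $\gamma<1$, since otherwise the claim is vacuous for a suitable $C$.

*The potential.* After $t$ blocks, assign to a header path $u^{t+1}$ the weight $\prod_{i\le t+1}w_i\prod_{i\le t}p_i(y_i)$, with $w_{m+1}=1$. Call the path *pending* if it agrees with the encoder at every $i\le t-L+1$. These headers are determined by $y^t$. Let $Q_t$ be the total pending weight, and let
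$$\Psi_t=-\ln Q_t-tT\hat H(y^t).$$
The encoder's own path is pending, so the redundancy on $x^n$ is at least $\Psi_m$.

Let $\theta_i$ be the empirical distribution of $y^{i-1}$. By (2), over a stretch of blocks $\Psi$ increases by
$$-G+\sum_iiT\,D(\theta_{i+1}\|\theta_i),\qquad G\triangleq\ln\frac{Q_{\rm end}}{Q_{\rm start}\prod_i\theta_i(y_i)}.\tag{6}$$

*The sequence.* Let $t_0=\lceil n^\gamma\rceil$, and consider the prefixes $y^{t_0}$ in which each nonzero letter occurs $\lfloor\lambda^{-7}t_0T\rfloor$ times. There are at least $(t_0T+1)^{-d}e^{t_0T\hat H}$ of them, and their values of $Q_{t_0}$ sum to at most 1. We can therefore fix one with
$$\Psi_{t_0}\ge-d\gamma\lambda-O(1).$$

We continue in rounds. Suppose that a round starts at block $t$. Let $\pi_u$ be the normalized weights of the pending paths $u=u^t$. Call a heaviest path *main*, and let its normalized weight be $1-\zeta$.

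- If $\zeta>\lambda^6/t$, draw $L$ blocks from the thin law.
- Otherwise, draw one block from the burst law. If it is not $0^T$, follow it by $L$ blocks from the thin law.

Block $i$ is always drawn with parameter $\theta_i$. We stop starting rounds once $t+L>m$, or once $\theta_t(a)\notin[\lambda^{-7}/2,2\lambda^{-7}]$ for some $a\ne0$. Each remaining block is drawn from the product law $\theta_i$. By (6) and Jensen's inequality, these last blocks do not decrease $\mathbb E\Psi$.

Each $\theta_i(a)$ is a martingale whose increments have total variance at most $1/t_0$. By Kolmogorov's inequality, it leaves the stated interval with probability $O(\lambda^{14}/t_0)=o(1)$. It moves by at most $(L+1)/t_0$ within a round, so Lemma 1 applies to every thin block.

*Thin runs.* Consider the $L$ thin blocks of a round. Let $\Lambda_u$ be the factor by which the total weight of all extensions of $u$, pending or not, changes during these blocks, divided by $\prod\theta_i(y_i)$. It is a product of $L$ factors. Given the earlier blocks, each factor is at most a convex combination of ratios $p(y_i)/\theta_i(y_i)$. Lemma 1 and convexity give
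$$\mathbb E\Lambda_u\le1,\qquad\mathbb E\Lambda_u^{1+\delta}\le e^{\psi},\qquad\psi\triangleq C_1L\delta^2\ln^2\lambda.\tag{7}$$
At the end of the run, $u^t$ is determined. Thus *only one* of the paths $u$ still has pending extensions. This is where the bound on the lookahead is used.

We also need the following inequality, valid for $k\ge1$ and $X,Y\ge0$:
$$\ln\max(X,Y)\le k(X^{1/k}-1)+e^{-1}(e^kY)^{1+\delta}.\tag{8}$$
Indeed, the first term on the right is at least $\max(\ln X,-k)$, and the second is at least $\max(0,k+\ln Y)$.

*Rounds of the first kind.* Here $G\le\ln\max_u\pi_u\Lambda_u$. Take $\delta=\lambda^{-3}$, so that $\psi=o(\delta)$. If $\zeta>e^{-3}$, then (7) and Jensen's inequality yield
$$\mathbb EG\le\frac{\psi+\ln\sum_u\pi_u^{1+\delta}}{1+\delta}\le\frac{\psi+\delta\ln(1-\zeta)}{1+\delta}\le-\frac{\zeta\delta}2.$$
If $\zeta\le e^{-3}$, apply (8) with $k=1$, letting $X$ be the main term and $Y$ the largest of the others. Then
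$$\mathbb EG\le-\zeta+e^{\delta+\psi}\zeta^{1+\delta}\le-\zeta(1-e^{-\delta})\le-\frac{\zeta\delta}2 .$$
In both cases,
$$\mathbb EG\le-\lambda^3/(2t).\tag{9}$$

*Rounds of the second kind.* Let $p$ be the table of the main path at block $t$, and put $x_a=p(a)/\theta_t(a)$. We claim that, for every $a$,
$$\mathbb E[G\mid y_t=a^T]\le T(x_a-1)+\frac C{\lambda t}.\tag{10}$$

For $a=0$ we have $G\le\ln\big((1-\zeta)x_0^T+\zeta\theta_t(0)^{-T}\big)$. If $x_0\le1/(2e)$, this is at most $-T$. Otherwise it is at most
$$T\ln x_0+C\zeta(\lambda^{-7}+|x_0-1|)\le T(x_0-1)+C(\zeta\lambda^{-7}+\zeta^2),$$
because $\ln x\le x-1-(x-1)^2/4$ on $(0,2]$. As $\zeta\le\lambda^6/t$, this gives (10).

For $a\ne0$, the burst multiplies each weight, relative to $\theta_t(y_t)$, by at most $\lambda^{8T}$. Hence
$$G\le\ln\max(x_a^T\Lambda_{\rm main},Y),\qquad Y=\lambda^{8T}\max_{u\ne{\rm main}}\pi_u\Lambda_u .$$
Apply (8) with $k=T$ and $\delta=4h\ln\lambda/(\gamma\lambda)$. The first term has mean at most $T(x_a-1)$. The choice of $\gamma$ gives $\psi\le h\ln\lambda$. Since $\zeta\lambda^{8T}\le\lambda^{h-1}/t\le n^{-\gamma/2}$, (7) yields
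$$\mathbb EY^{1+\delta}\le\frac{\lambda^{h-1}}t\,n^{-\gamma\delta/2}\,\lambda^h=\frac1{\lambda t}.$$
This proves (10). Since $\sum_a\theta_t(a)(x_a-1)=0$, we conclude that $\mathbb EG\le C/(\lambda t)$.

The relative changes from $\theta_t$ to $\theta_{t+1}$ tend to zero uniformly. Under the burst law, a second-order expansion therefore gives
$$tT\,\mathbb ED(\theta_{t+1}\|\theta_t)=(1+o(1))\frac T{2t}\sum_a\theta_t(a)\Big(\frac1{\theta_t(a)}-1\Big)=(1+o(1))\frac{Td}{2t}.$$

*Conclusion.* A round of the first kind has $L\le\lambda^2$ blocks. A round of the second kind has expected length $1+O(L\lambda^{-7})=1+o(1)$. By (6), (9), and the last two estimates, either kind increases $\Psi$ in conditional mean by at least
$$(1-o(1))\frac{Td}2\;\mathbb E\sum_{i\text{ in the round}}\frac1i .$$
With probability $1-o(1)$, the rounds cover all blocks from $t_0+1$ to $m-L$. Consequently,
$$\mathbb E\Psi_m\ge(1-\gamma-o(1))\frac{Td}2\lambda-d\gamma\lambda,$$
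and some sequence has at least this redundancy. □

## IV. Piecewise constant coding with polylogarithmic lookahead

We now show that the penalty disappears at the same scale. The numerical constants have not been optimized.

**Theorem 2.** *Fix $d\ge1$.*

*(A) For fixed $T$ and $L\ge3000L^*$,*
$$R_{T,L}(n)=\tfrac d2\ln n+o(\ln n).$$

*(B) For $L\ge(\ln n)^{1000}$, uniformly over all $T$ dividing $n$,*
$$R_{T,L}(n)=\tfrac d2\ln n+O(\ln\ln n).$$

Together with Proposition 1 and Theorem 1, this identifies the critical lookahead.

**Corollary 1.** *For fixed $T\ge2$ and $d\ge1$, the ratio of $R_{T,L}(n)$ to $(d/2)\ln n$ tends to $T$ if $L=o(L^*)$, and to 1 if $L\ge3000L^*$.*

The *gain* of a way of coding some blocks is their length under the base tables minus their actual length. To *tilt* the letter $a$ by $z\ge0$ is to multiply its base probability by $z$ and renormalize. On one block, this gains
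$$\ln\frac{z^{N(a)}}{(1+(z-1)\mu(a))^T},\tag{11}$$
where $0^0=1$.

We need two lemmas. The first replaces a mixture by a two-part code. It is a standard random covering argument, close in spirit to one-shot channel simulation [14].

**Lemma 2.** *For each $y$ in a finite set $\mathcal Y$, let $f_y\ge0$ be a function on $\{\pm1\}^F$ with average $\bar f_y$. There are weights $w(\sigma)$, of total at most 1, such that for all $y$*
$$\max_\sigma w(\sigma)f_y(\sigma)\ge\frac{\bar f_y}{(F+1)^2(2+\ln|\mathcal Y|)}.$$

*Proof:* For $0\le k\le F$, let $S_k(y)$ consist of $2^k$ points at which $f_y$ is largest, and let $f_y^{(k)}$ be the least value there. A random list of $\lceil2^{F-k}(1+\ln|\mathcal Y|)\rceil$ points misses a given $S_k(y)$ with probability less than $1/|\mathcal Y|$. Hence some such list meets $S_k(y)$ for every $y$. Spread weight $1/(F+1)$ evenly over each of these $F+1$ lists.

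Since $2^F\bar f_y\le\sum_k2^kf_y^{(k)}$, some $k$ satisfies $2^{k-F}f_y^{(k)}\ge\bar f_y/(F+1)$. Take a point of the $k$th list that lies in $S_k(y)$. □

The second lemma provides the bet. It imitates, with frozen tables, the conditioning of a process on an event (Doob's transform).

**Lemma 3.** *Given a letter $a$, integers $F,s\ge1$, and $\phi\in(0,1)$, there is a causal rule for tilting $a$ over $F$ blocks with the following property. If $1-(1-\mu_i(a))^T\ge\phi$ in each block, and $a$ occurs fewer than $s$ times in all, then the gain is at least $\Pr\{\mathrm{Bin}(F,\phi)\ge s\}$.*

*Proof:* Let $\Phi_l(k)=\Pr\{\mathrm{Bin}(l,\phi)\le k\}$, which is log-concave in $k$. Suppose that $a$ has occurred $s-1-k$ times so far, with $k\ge0$, and that $l$ blocks follow the current one. Tilt by $z=\Phi_l(k-1)/\Phi_l(k)\in[0,1]$. Then
$$\Phi_l(k-N)\le z^N\Phi_l(k),\qquad\Phi_{l+1}(k)=(1-\phi(1-z))\Phi_l(k).$$
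Convexity in $z$ gives $(1-(1-z)\mu_i(a))^T\le1-\phi(1-z)$. Hence (11) is at least $\ln[\Phi_l(k-N)/\Phi_{l+1}(k)]$. These bounds telescope to $-\ln\Phi_F(s-1)\ge1-\Phi_F(s-1)$. □

*Proof of Theorem 2:* The lower bounds are in Proposition 1. One construction gives both upper bounds, with the parameters
$$\text{(A)}\ \ F=\lfloor1500L^*\rfloor,\ B=B_0=T;\qquad\text{(B)}\ \ F=\lfloor\lambda^{140}\rfloor,\ B=\lambda^2,\ B_0=7.$$
In both cases $B\le F^{1/60}$. In case (B), no constant will depend on $T$.

**Step 1: Frames and regular blocks.** The first $i_0=\min(m,F^7)$ blocks are coded in length $\Pi_{i_0+1}+O(\ln\lambda)$. In case (A) the base tables achieve this, by the proof of Proposition 1. In case (B) the encoder sees all these blocks and uses a two-part code. It rounds up to a perfect square the count of every letter except a most frequent one, which takes the remainder. This gives $O((i_0T)^{d/2})$ tables, and the rounding costs $O(1)$ by the $\chi^2$ bound on divergence.

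Divide the remaining blocks into *frames* of $F$ blocks, the last possibly shorter. We write $j$ for the first block of a frame. On these blocks $r_i\le1/(i-1)\le F^{-7}$, so
$$\sum_ir_i=O(\lambda),\qquad\sum_{\rm frames}r_j=O(\lambda/F).\tag{12}$$

A letter is *young* at block $i$ if $\kappa_i(a)<F^3$, and *mature* otherwise. A young letter has $\nu_i(a)\le i^{-1/2}$. A block is *regular* if
$$(N-\nu)^2\le B(N+\nu)\quad\text{for every letter}\tag{13}$$
and the young letters occur in it at most $B_0$ times in total. A frame is regular if all its blocks are. In case (A), every block is regular.

By (5), a young letter has excess at most $CN/\kappa+F^3r^2$ in a regular block. These terms sum to $O(\ln\lambda)$ over the sequence.

Condition (13) implies $N\le3\max(\nu,B)$. For a mature letter, it thus gives $(N+\nu)/\kappa\le4BF^{-3}$ and $\Delta\le CB^2F^{-3}$. Three facts follow.

1. The total excess $X$ of mature letters in the regular blocks of any one frame is at most $1/3$.
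2. Over regular blocks and mature letters, $\sum(N+\nu)/\kappa=O(\lambda)$ and $\sum N^2/\kappa^2=O(1)$.
3. If $a$ is mature at $j$, then $|\nu_i(a)/\nu_j(a)-1|\le1/F$ throughout one or two consecutive regular frames starting at $j$.

A letter that is mature at $j$ is *dense* in the frame if $\nu_j(a)\ge F^{-2/5}$, and *sparse* otherwise.

Nontrivial headers are sent only at the start of a frame. There are three kinds of *escape* header, described next, and a *default* header that takes the remaining weight. Tables that are not specified below are base tables. The gain of an escape is always counted net of its header.

**Step 2: Irregular blocks.** An escape of type I names a nonempty set of blocks in the frame and a table for each. For block $i$ there are two choices:

- any type, with weight $i^{-2}(T+1)^{-d}$;
- the table that tilts every young letter $a$ by $1/\nu_i(a)$, with weight $i^{-2}$.

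The header weight is the product of these weights. All type I headers of a frame have total weight $O(F/j^2)$.

We claim that an irregular block can be coded so that its gain exceeds its entire excess by at least 1. Suppose first that (13) fails for some letter, and use the type $P$ of the block. With primes denoting values at $i+1$, the gain before the header is
$$TD(P\|\mu)=K'D(\mu'\|\mu)+KD(\mu\|\mu')+TD(P\|\mu'),$$
while the excess is at most $K'D(\mu'\|\mu)+1$. For the offending letter, $\nu'=(\nu+rN)/(1+r)$. The Hellinger bound on divergence gives
$$TD(P\|\mu')\ge\frac{(N-\nu')^2}{2(N+\nu')}\ge\frac{(N-\nu)^2}{16(N+\nu)}>\frac{\lambda^2}{16}.$$
The header costs only $O(\lambda)$.

Suppose next that (13) holds but the young letters occur $S\ge8$ times. The tilted table gains at least
$$(S/2)\ln i-(d+1)-2\ln i\ge(S/4)\ln i-O(1).$$
Each young letter has $\Delta\le N\ln(1+N/\kappa)+1$, so the block has excess at most $S\ln(1+6B)+O(1)$. Since $i>F^7$, the claim follows.

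**Step 3: Dense letters.** An escape of type II, available in full frames, names a dense letter $a$ and signs $\sigma\in\{\pm1\}^F$. In block $i$ it tilts $a$ by $\exp(\sigma_i\epsilon_i-\epsilon_i^2/2)$, where
$$A=F^{-9/20}/r_j,\qquad\epsilon_i^2=A/\kappa_i(a)\le F^{-1/20}.$$
Its weight is $w(\sigma)/n$. Here $w$ comes from Lemma 2, with $f_y(\sigma)$ the probability that these tables give to the frame contents $y$. Since $\ln|\mathcal Y|=O(n)$, the best $\sigma$ codes the frame, header included, within $O(\lambda)$ of the uniform mixture over $\sigma$.

The tilt equals $1+\sigma\epsilon+O(\epsilon^3)$, so (11) equals
$$\sigma\epsilon(N-\nu)-\tfrac12\epsilon^2(N-\nu\mu)+O(\epsilon^3\nu).$$
For given data, the mixture factors over the blocks. Using $\ln\cosh x\ge x^2/2-x^4/12$, we find that the best escape gains at least
$$\sum_i\big[A\chi_i(a)-\epsilon^4(N-\nu)^4-C\epsilon^3\nu\big]-C\lambda .$$
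In a regular frame, $\epsilon^2(N+\nu)\le4BF^{-1/20}$. By (13), the two error terms of a block are then at most $C\eta A(N+\nu)/\kappa$, where
$$\eta=B^3F^{-1/20}+F^{-1/40}.$$
Therefore, if no type II escape gains at least 1 in a regular frame, every dense letter satisfies
$$\sum_i\chi_i(a)\le C\eta\sum_i\frac{N+\nu}\kappa+C\lambda F^{9/20}r_j.\tag{14}$$

**Step 4: Sparse letters.** Consider a sparse letter $a$ in a regular frame. In this step $\nu,\kappa,r$ denote values at $j$, so that $\nu=r\kappa<F^{-2/5}$. Put
$$J=\{i\text{ in the frame}:N_i(a)\ge2\},\qquad b=|J|,\qquad V=\sum_{i\in J}N_i(a)^2 .$$
By (5),
$$\sum_i\chi_i(a)\le V/\kappa+2F^{3/5}r.\tag{15}$$
Call a regular frame, other than the last two, *bursty* if some sparse letter has $V/\kappa>F^{9/10}r$. In such a frame, select the sparse letter $a$ with the largest $V/\kappa$, breaking ties by a fixed rule. Since $N_i(a)\le3B$,
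$$\nu\ge F^{-3/5}\quad\Longrightarrow\quad b\ge F^{3/10}/(9B^2)\ge F^{1/4}.\tag{16}$$

An escape of type III codes this frame and the next. It names a sparse letter and a set $J$, and has weight
$$F^{9/10}r\,\xi^{|J|}e^{-F\xi},\qquad\xi=\max(1/F,36\nu^2).$$
These weights total at most $(d+1)F^{9/10}r$. The encoder will use only the selected letter and its set $J$.

In the blocks of $J$, the escape tilts $a$ by $1/\nu$. Each such block then has probability at least $\nu^{-N}/3\ge N^2/(12\nu^2)$ times its base probability. Let $\ln\zeta$ be the gain of the escape on its first frame. Since $\xi/(12\nu^2)\ge\max\{e,1/(12F\nu^2)\}$ and $\prod_JN_i^2\ge V$,
$$\zeta\ge cF^{-1/10}\,rV\nu^{-2}\exp(b-36F\nu^2).\tag{17}$$
Once it has the data of the first frame, the decoder can compute $a$, $J$, and $\zeta$, whichever header was sent.

We next choose the threshold of the bet. Put $M=F\nu$ and
$$\Gamma(x)=(x/M)^xe^{M-x},\qquad x\ge M.$$
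This function increases from $\Gamma(M)=1$, and $(\ln\Gamma)'(x)=\ln(x/M)$. If $\zeta\ge e^2$, set $s=0$. Otherwise, solve $\Gamma(s^*)=e^2/\zeta$ and set $s=\lceil s^*\rceil$, so that
$$e^2/\zeta\le\Gamma(s)\le(s/M)\,e^2/\zeta.\tag{18}$$
The exponent in (17) is bounded below, by (16) if $\nu\ge F^{-3/5}$ and trivially otherwise. Hence $\ln(e^2/\zeta)\le2\lambda$, and
$$s^*\ln\frac{s^*}{eM}\le2\lambda,\qquad s\le1+\max(e^2M,2\lambda)\le F/2.\tag{19}$$

In its second frame, the escape tilts $a$ by $\max(1,s/M)$. Suppose that this frame is regular and contains $a$ at least $s$ times. If $s\ge1$, fact 3 and (11) show that its gain is at least
$$s\ln(s/M)-(s-M)(1+1/F)\ge\ln\Gamma(s)-1.$$
By (18), *the type III escape then gains at least 1 in all*. The same is immediate if $s=0$.

If instead a bursty frame and its successor both receive the default header, the successor uses the bet of Lemma 3, with threshold $s$ and
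$$\phi=1-e^{-\tilde\nu},\qquad\tilde\nu=\nu(1-1/F).$$
Suppose that the successor is regular and contains $a$ fewer than $s$ times. Fact 3 verifies the hypothesis on $\phi$. The gain $g$ of the bet therefore satisfies
$$g\ge\binom Fs(e^{\tilde\nu}-1)^se^{-F\tilde\nu}\ge\frac{M^se^{-M}e^{-2s^2/F}}{2\,s!}\ge\frac{e^{-2s^2/F}}{2e\sqrt s\,\Gamma(s)}.$$
Here we used $s\le F/2$ and $s!\le e\sqrt s(s/e)^s$. Substituting (17) and (18),
$$g\ge c\,\frac V\kappa\,W,\qquad W\triangleq F^{9/10}s^{-3/2}\exp\big(b-36F\nu^2-2s^2/F\big).\tag{20}$$

We check that $W\to\infty$ uniformly.

- If $\nu\ge F^{-3/5}$, then $s=O(F^{3/5})$ by (19). The negative terms in the exponent are $O(F^{1/5})$, while $b\ge F^{1/4}$.
- If $\nu<F^{-3/5}$ in case (B), then $s=O(F^{2/5})$, and $W\ge cF^{3/10}$.
- If $\nu<F^{-3/5}$ in case (A), then $M\le\lambda^{4/5}$, and the first inequality in (19) gives $s\le12\lambda/\ln\lambda$. Thus $2s^2/F\le288(L^*/F)\ln\lambda\le\frac15\ln\lambda$, and $W\ge\lambda^{9/5-3/2-1/5-o(1)}$.

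It follows that $g\ge(d+1)V/\kappa$. So *the bet pays for the terms $V/\kappa$ in (15) of all the sparse letters*.

**Step 5: The encoder and its redundancy.** At the start of a frame not already covered by a type III escape, the encoder applies the first rule that fits:

1. If the frame is irregular, use type I on its irregular blocks.
2. If a type II escape gains at least 1, use it.
3. If the frame is bursty, and the next frame is regular and contains the selected letter at least $s$ times, use type III.
4. Otherwise, send the default header.

These rules need only $2F\le L$ blocks of lookahead. A bet is played only after two consecutive defaults. By rules 1 and 3, its frame is then regular and the bet is won. Default frames therefore have nonnegative gain, apart from their headers.

The escape weights of a frame total $O(F/j^2+1/n+F^{9/10}r_j)=o(1)$. By (12), all default headers together cost $O(1+\lambda F^{-1/10})$.

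By (3) and (4), it remains to bound the total excess minus the total gain. Irregular blocks are paid for in Step 2, and young letters in regular blocks cost $O(\ln\lambda)$. This leaves the quantities $X$ of fact 1.

Every escape has a further gain of at least 1. This pays for $X$ in the one or two frames that it codes, and in the preceding frame. The last two frames, and the at most $d+1$ frames in which a letter matures, contribute $O(1)$.

Every other frame is a default frame followed by a default frame. Its dense letters obey (14), and its sparse letters obey (15). The terms $V/\kappa$ are either at most $F^{9/10}r_j$, or are paid for by the bet in the next frame. Summing with (5), (12), and fact 2, we obtain
$$R_{T,L}(n)\le\frac d2\lambda+O\big(\ln\lambda+\eta\lambda+\lambda^2F^{-11/20}+\lambda F^{-1/10}\big).$$
In case (A), $B$ is constant and $F=\lambda^{2-o(1)}$, so the error is $o(\lambda)$. In case (B), it is $O(\ln\lambda)$. □

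Several questions remain. We have not determined the coefficient of $\ln n$ when $L$ is an intermediate constant multiple of $L^*$, nor the critical lookahead when $T$ grows with $n$. Theorem 1 concerns deterministic codes only. Finally, the model restricts table changes and lookahead but not computation, and Lemma 2 does not provide an efficient search for the type II header.

## References

[1] E. Ordentlich, M. J. Weinberger, and Y. Wu, "Piecewise constant prediction," in *Proc. IEEE Int. Symp. Inform. Theory*, 2012.

[2] Y. M. Shtarkov, "Universal sequential coding of single messages," *Problems of Inform. Trans.*, vol. 23, pp. 175–186, 1987.

[3] R. E. Krichevsky and V. K. Trofimov, "The performance of universal encoding," *IEEE Trans. Inform. Theory*, vol. 27, pp. 199–207, 1981.

[4] J. Rissanen, "Universal coding, information, prediction, and estimation," *IEEE Trans. Inform. Theory*, vol. 30, pp. 629–636, 1984.

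[5] P. Deutsch, "DEFLATE compressed data format specification version 1.3," RFC 1951, 1996.

[6] J. G. Cleary and I. H. Witten, "A comparison of enumerative and adaptive codes," *IEEE Trans. Inform. Theory*, vol. 30, pp. 306–315, 1984.

[7] A. Beirami and F. Fekri, "Results on the redundancy of universal compression for finite-length sequences," arXiv:1110.5710, 2011.

[8] P. Grünwald and S. de Rooij, "Asymptotic log-loss of prequential maximum likelihood codes," in *Proc. COLT*, 2005.

[9] M. J. Weinberger and E. Ordentlich, "On delayed prediction of individual sequences," *IEEE Trans. Inform. Theory*, vol. 48, pp. 1959–1976, 2002.

[10] M. Qiao and K. Wu, "Adversarially batched online learning," arXiv:2611.17500, 2026.

[11] U. Sherman and T. Koren, "Lazy OCO: Online convex optimization on a switching budget," in *Proc. COLT*, 2021; corrected version, arXiv:2102.03803.

[12] G. E. Hinton and D. van Camp, "Keeping the neural networks simple by minimizing the description length of the weights," in *Proc. COLT*, 1993.

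[13] J. Abernethy, A. Agarwal, P. L. Bartlett, and A. Rakhlin, "A stochastic view of optimal regret through minimax duality," arXiv:0903.5328, 2009.

[14] P. Harsha, R. Jain, D. McAllester, and J. Radhakrishnan, "The communication complexity of correlation," *IEEE Trans. Inform. Theory*, vol. 56, pp. 438–449, 2010.
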